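# A Short Proof of the Cohen–Megiddo Bounds for Generalized Circulation

Claude

*Autonomous unpublished manuscript*

## Abstract

In a generalized network, the flow crossing an edge is multiplied by a positive factor. Given edge capacities and nonnegative node demands, the generalized circulation problem asks for a flow that supplies the largest possible common multiple of the demands. Cohen and Megiddo showed that a $(1-\epsilon)$-optimal flow can be found in strongly polynomial time for fixed $\epsilon$. Their deterministic and randomized time bounds rest on two algorithms for linear systems with two variables per inequality.

We give a self-contained proof of both bounds that needs neither algorithm. It uses two recurrences of Bellman–Ford type, with no parametric search or random sampling. For a network with $n$ nodes and $m$ edges, and for $0<\epsilon\le 1/2$, the resulting deterministic algorithm performs $O(m^2n\log n\log(m/\epsilon))$ arithmetic operations and comparisons. Any number of demand nodes, parallel edges, and infinite capacities are allowed.

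## 1. Introduction

Let $G=(V,E)$ be a digraph in which every edge $e=(u,v)$ has a *multiplier* $a_e>0$ and a *capacity* $c_e\in(0,\infty]$. Removing $x_e$ units from $u$ through $e$ adds $a_ex_e$ units to $v$. The *excess* of a flow $x\ge 0$ at $v$ is

$$(Ax)_v=\sum_{e\in \mathrm{in}(v)}a_ex_e-\sum_{e\in \mathrm{out}(v)}x_e .$$

For a nonzero demand vector $b\ge 0$, the generalized circulation problem is

$$\text{Maximize } t\quad\text{subject to}\quad Ax=tb,\quad 0\le x\le c .$$

The main result of Cohen and Megiddo [4] is that this problem can be approximated to relative error $\epsilon$ in time depending only on $n$, $m$ and $\log\epsilon^{-1}$. Their bounds appear in Table 1 below. Each of their iterations solves an uncapacitated minimum-cost problem. This is reduced, following Adler and Cosares [1], to a system with two variables per inequality (TVPI), which is then solved by the algorithms of [3].

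Most of the difficulty lies in that last step. Hochbaum and Naor [8] and Karczmarz [9] gave simpler TVPI algorithms with $O(mn^2\log m)$ deterministic and expected time, respectively. Both still use a form of parametric search, and neither of these two algorithms is fast enough to give the randomized bound of [4].

The closest precursor of our proof is the algorithm of Restrepo and Williamson [14], which builds on work of Wallacher [16] and Wayne [17]. It replaces the TVPI solver by an $O(mn)$ test for a cheap augmenting path. However, it maximizes the flow into a single sink, and it takes $O(m\log(mB/\epsilon))$ iterations, where $B$ bounds the integers in the input. We remove these two limitations as follows.

i. *Many demands.* When $k$ nodes are waiting for flow, we price them so that one test either certifies an upper bound on the optimum or supplies one of them with a fraction $k/m$ of its request. The number of tests is then bounded by a harmonic sum.

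ii. *Independence of $B$.* We estimate the optimum within a polynomial factor by trying each edge as the bottleneck of a flow-generating cycle.

We have not found these two steps in the literature. The other ingredients are known. The test of Section 2 is a version of those of Aspvall and Shiloach [2], Oldham [11], and [14]. Reciprocals of capacities serve as costs in [4, 16]. The second step uses fat paths in the spirit of Goldberg, Plotkin and Tardos [7], and bottleneck paths are a standard way to estimate an ordinary concurrent flow [6]. All the facts we need about these ingredients are proved here.

Section 2 presents the test. Section 3 states and proves the theorem and derives the bounds for exact solutions. Section 4 has some closing comments.

Loops and parallel edges are permitted, so $m$ need not be $O(n^2)$. We assume that there are no isolated nodes, and hence $n\le 2m$. (An isolated node can be deleted unless it has positive demand, in which case the optimum is $0$.) Time means the number of arithmetic operations and comparisons. Logarithms in time bounds are taken to be at least $1$. We write $\mathbf e^v$ for the unit vector of node $v$, and we put $1/\infty=0$.

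## 2. Generalized augmenting paths

The *gain* of a walk is the product of its multipliers.

**Definition 2.1** A *lasso* to $v$ is a walk of at most $n$ edges made of two consecutive parts. The *cycle* is a closed walk of gain $g>1$ at some node $w$. The *stem* is a possibly empty walk from $w$ to $v$. Neither part has to be simple.

A *lasso flow* puts an amount $\phi>0$ into the cycle at $w$. Of the $g\phi$ units that come back, $\phi$ replace those put in, and $(g-1)\phi$ follow the stem. The only nonzero excess is at $v$, and we say that the flow *delivers* this amount.

An edge that is traversed several times carries the sum of the amounts of its traversals. By the choice of $\phi$, a lasso can deliver any positive amount if capacities are ignored.

**Algorithm 2.2** [Test a price vector]

The input is a network on $V$ with $O(m)$ edges and capacities $r_e\in(0,\infty]$, and a vector $\ell\ge0$ of node prices. Put $y^0=\ell$, and for $h=1,\dots,n$ compute

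$$y^h_u=\max\Big\{y^{h-1}_u,\ \max_{e=(u,v)}\big(a_ey^{h-1}_v-1/r_e\big)\Big\}\qquad(u\in V).$$

**Proposition 2.3** *In $O(mn)$ time, Algorithm 2.2 yields one of the following:*

(a) *a vector $y\ge\ell$ with $a_ey_v-y_u\le 1/r_e$ for every edge $e=(u,v)$;*

(b) *a node $v$ with $\ell_v>0$, and a lasso flow within the capacities that delivers $1/\ell_v$ to $v$.*

*Proof:* If $y^n=y^{n-1}$, this vector satisfies (a). Otherwise, say that $u$ *rises* in round $h$ if $y_u^h>y_u^{h-1}$, and choose a node $v_n$ that rises in round $n$. For $h=n,\dots,1$, let $e_h=(v_h,v_{h-1})$ be an edge that attains $y^h_{v_h}$. When $h\ge2$, the node $v_{h-1}$ rises in round $h-1$, since otherwise $e_h$ would have offered $v_h$ the same value one round earlier. So the construction can continue down to $v_0$.

With $p_h=y^h_{v_h}\ge0$ we have

$$1/r_{e_h}=a_{e_h}p_{h-1}-p_h\qquad(1\le h\le n).\tag{1}$$

Since $p_1>0$, it follows that $p_0=\ell_{v_0}>0$.

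Choose $0\le i<j\le n$ with $v_i=v_j$, and let $g$ be the gain of the closed walk $e_j,\dots,e_{i+1}$. The node $v_j$ rises in round $j$, so $p_j>p_i$. By (1), $p_j\le gp_i$. Hence $g>1$, and $e_j,\dots,e_1$ is a lasso to $v_0$.

Consider the flow on this lasso that delivers $f_0=1/p_0$, and let $f_h$ be the amount entering at the traversal $e_h$. Then $a_{e_h}f_h=f_{h-1}$ for $1\le h\le j$, with the single exception $a_{e_{i+1}}f_{i+1}=f_i+f_j$. Multiplying (1) by $f_h$ and summing gives

$$\sum_{h=1}^j \frac{f_h}{r_{e_h}}=p_0f_0-(p_j-p_i)f_j<1 .$$

Thus no edge carries more than its capacity, and (b) holds. Each round takes $O(m)$ time, and the lasso is traced by storing the maximizing edges. ∎

We apply the test to residual networks. For $0\le x\le c$, the *residual network* of $x$ has two copies of each edge $e=(u,v)$:

- a forward copy $(u,v)$, with multiplier $a_e$ and capacity $c_e-x_e$;
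- a backward copy $(v,u)$, with multiplier $1/a_e$ and capacity $a_ex_e$.

Copies of capacity zero are omitted. To *augment* $x$ by a residual flow, add to $x_e$ the amount on the forward copy and subtract $1/a_e$ times the amount on the backward copy. The excesses of the two flows add. If the residual flow respects its capacities, the result lies between $0$ and $c$.

**Proposition 2.4** *Suppose that $y$ satisfies the edge inequalities of* (a) *in the residual network of $x$. Then $y^T(Ax'-Ax)\le m$ whenever $0\le x'\le c$.*

*Proof:* The left side is the sum over $e=(u,v)\in E$ of $(x'_e-x_e)(a_ey_v-y_u)$. If $x'_e>x_e$, the forward inequality bounds this term by $(x'_e-x_e)/(c_e-x_e)\le1$. If $x'_e<x_e$, the term equals $a_e(x_e-x'_e)(y_u/a_e-y_v)$, and the backward inequality bounds it by $(x_e-x'_e)/x_e\le 1$. ∎

## 3. Generalized circulation

**Definition 3.1** A flow $x$ is *feasible with value $t$* if $0\le x\le c$ and $Ax=tb$. Let $t^*$ be the supremum of these values; by linear programming, it is attained when finite. A feasible flow is *$(1-\epsilon)$-optimal* if its value is at least $(1-\epsilon)t^*$.

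**Theorem 3.2** *There is a deterministic algorithm that, given an instance of generalized circulation and $0<\epsilon\le1/2$, either correctly reports that $t^*=\infty$ or returns a $(1-\epsilon)$-optimal flow. It runs in*

$$O\big(m^2n\log n\,\log(m/\epsilon)\big)$$

*time. For rational input, all numbers it computes have length polynomial in the length of the input and in $\log\epsilon^{-1}$.*

For larger $\epsilon$, use $\epsilon=1/2$. Since $\log(m/\epsilon)=O(\log m\log\epsilon^{-1})$, the theorem implies both bounds of [4], for all $m$ and $n$.

| Algorithm | Time for a $(1-\epsilon)$-optimal flow |
|---|---|
| [4], deterministic | $O\big(m^2n^2\log\epsilon^{-1}(\log m+\log^2n)\big)$ |
| [4], expected | $O\big(m\log\epsilon^{-1}(n^3\log n+mn(\log m\log^3n+\log^5n))\big)$ |
| Theorem 3.2, deterministic | $O\big(m^2n\log n\log(m/\epsilon)\big)$ |

Table 1: Bounds for approximate generalized circulation

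For a single sink, Radzik [13] had already improved on [4], and we claim no speedup in that case. Exact strongly polynomial algorithms are now known for single-sink generalized flow (see [12]) and for minimum-cost generalized flow [5]. Recent preprints give them for all linear programs (see [10]). These algorithms are much more involved, and we use none of them.

### 3.1. Narrowing the gap

The following procedure tries to raise the value of a flow by $\delta$. The vector $d$ records what each node has yet to receive.

**Algorithm 3.3** [One phase]

The input is a feasible flow $x$ of value $t$ and a number $\delta>0$.

i. Put $x'=x$ and $d=\delta b$.

ii. Let $S=\{v: d_v>0\}$ and $k=|S|$. If $k=0$, return $x'$.

iii. Put $\ell_v=m/(k\delta b_v)$ for $v\in S$, and $\ell_v=0$ elsewhere. Test $\ell$ in the residual network of $x'$. In case (a), return the original flow $x$.

iv. In case (b), we have a lasso flow delivering $k\delta b_v/m$ to some $v\in S$. Scale it down to deliver $\min\{d_v,\,k\delta b_v/m\}$. Augment $x'$ by it, subtract the amount delivered from $d_v$, and go to step ii.

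**Proposition 3.4** *Algorithm 3.3 runs in $O(m^2n\log n)$ time. If it stops in step ii, it returns a feasible flow of value $t+\delta$. If it stops in step iii, then $t^*\le t+2\delta$.*

*Proof:* At all times $0\le x'\le c$, $d\ge0$, and $Ax'=(t+\delta)b-d$. This proves the claim about step ii.

Suppose that step iii finds a vector $y\ge\ell$, and let $x''$ be any feasible flow of value $t''>t+\delta$. The prices satisfy $\ell^Tb=m/\delta$, so Proposition 2.4 gives

$$m\ \ge\ y^T\big((t''-t-\delta)b+d\big)\ \ge\ (t''-t-\delta)\,\frac m\delta .$$

Hence $t''\le t+2\delta$.

To count the tests, list the demand nodes in the reverse of the order in which they leave $S$, putting any that never leave first. Whenever the $j$th node $v$ receives a delivery, the first $j$ nodes are all in $S$, so $k\ge j$. Every delivery to $v$, except possibly its last, is therefore at least $j\delta b_v/m$. The deliveries to $v$ total at most $\delta b_v$, so there are at most $\lceil m/j\rceil$ of them. The number of tests is thus at most

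$$1+\sum_{j=1}^n\lceil m/j\rceil=O(m\log n),$$

and each takes $O(mn)$ time. ∎

### 3.2. Obtaining an initial estimate

It remains to find a starting value of $\delta$. The obstacle is that a cycle with gain close to $1$ generates only a tiny fraction of the flow it carries. We measure this surplus directly, by sending flow around the cycle. Assume for now that all capacities are finite.

For $z\ge0$, let $\Phi(z)$ be the result of $n$ rounds of the simultaneous update

$$z_v\leftarrow\max\Big\{z_v,\ \max_{e=(u,v)}a_e\min\{z_u,c_e\}\Big\}\qquad(v\in V).$$

A *shipment* takes some amount from a node and moves it along a possibly empty walk of at most $n$ edges. It may discard flow at nodes, and no single traversal of an edge $e$ may carry more than $c_e$. By induction on the rounds, $\Phi(z)_v$ is the largest amount that one shipment can bring to $v$, if a shipment starting at $u$ may take at most $z_u$.

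The same amount can always be brought without discarding, by taking less at the start. Such a shipment is a flow bounded by $nc$, with zero excess except at its ends.

**Algorithm 3.5** [Estimate the optimum]

i. For each edge $e=(u,u')$, compute $\Phi(\tfrac12c_e\mathbf e^u)_u-\tfrac12c_e$. Let $s_u\ge 0$ be the largest of these numbers over the edges leaving $u$, or $0$ if there are no such edges.

ii. Compute $M=\Phi(s)$, and return $\tau=\min\{M_v/b_v: b_v>0\}$.

There are $m+1$ evaluations of $\Phi$, so the time is $O(m^2n)$.

**Proposition 3.6** $\ \tau/(2n^2)\le t^*\le 2m\tau$.

*Proof:* For the lower bound, assume $\tau>0$ and fix a demand node $v$. Some shipment without discarding takes an amount $\alpha\in(0,s_u]$ from a node $u$ and brings $M_v$ to $v$. By step i, another takes at most $c_e/2$ from $u$, for some edge $e$, and brings $c_e/2+s_u$ back. Scale the latter down so that its excess at $u$ is exactly $\alpha$. The sum of the two is a flow $x^v\le2nc$ with $Ax^v=M_v\mathbf e^v$. Since $\tau b_v\le M_v$, the flow

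$$\frac1{2n^2}\sum_{v:\,b_v>0}\frac{\tau b_v}{M_v}\,x^v$$

is feasible with value $\tau/(2n^2)$.

For the upper bound, assume $t^*>0$. Fix a demand node $v$ and a number $0<q<t^*b_v/m$. It suffices to prove $M_v\ge q/2$.

Apply Proposition 2.3 with $\ell=\mathbf e^v/q$ to $G$, which is the residual network of the zero flow. In case (a), Proposition 2.4 applied to an optimal flow would give $m\ge t^*y^Tb\ge t^*b_v/q>m$. So there is a lasso flow $f$, within the capacities, that delivers $q$ to $v$.

Let $g$ be the gain of its cycle, and put $\theta=1-1/g$. Thus $f$ passes to the stem a fraction $\theta$ of what reaches the end of the cycle. Among the traversals on the cycle, choose one that maximizes the ratio $\rho$ of entering amount to capacity. Let its edge be $e=(u,u')$. We have $0<\rho\le1$. We construct two shipments, both beginning with this traversal.

The first takes $c_e/2$ from $u$ and goes once around the cycle. Up to the end of the cycle, its amounts are $1/(2\rho)$ times those of $f$. On resuming at the beginning of the cycle, they would be $g/(2\rho)$ times those of $f$. Discard enough to make this factor $(1+\theta)/(2\rho)$, which is possible because $1+\theta=2-1/g\le g$. Both factors used are at most $1/\rho$, so every traversal is within its capacity. The shipment brings $(1+\theta)c_e/2$ back to $u$. Therefore

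$$s_u\ge\theta c_e/2 .$$

The second takes $\theta\rho c_e/2\le s_u$ from $u$ and follows the rest of the lasso, discarding nothing. On the cycle its amounts are $\theta/2$ times those of $f$. It passes everything to the stem, where its amounts are consequently half those of $f$. It is within the capacities and brings $q/2$ to $v$. Hence $M_v\ge q/2$. ∎

To allow infinite capacities, replace them, in Algorithm 3.5 only, by a symbol $K$. All computed quantities have the form $\alpha K+\beta$, and we compare them lexicographically. The result $\tau=\alpha K+\beta$ is then correct for every sufficiently large real $K$. The optimum with capacity $K$ on these edges increases to $t^*$ as $K\to\infty$. So if $\alpha>0$, then $t^*=\infty$. Otherwise $\alpha=0$, and Proposition 3.6 holds with $\tau=\beta$.

### 3.3. The complete algorithm

*Proof of Theorem 3.2:* Run Algorithm 3.5. Stop if it shows that $t^*=\infty$, and return the zero flow if $\tau=0$. Otherwise start with $x=0$, $t=0$ and $\delta=2m\tau/3$, so that

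$$t\le t^*\le t+3\delta.\tag{2}$$

Run a phase, and let $x$ and $t$ now be the returned flow and its value. By (2) and Proposition 3.4, either outcome leaves $t^*\le t+2\delta$. Replacing $\delta$ by $2\delta/3$ restores (2).

Repeat until $3\delta\le\epsilon\tau/(2n^2)$. Then $t^*-t\le\epsilon t^*$ by Proposition 3.6. The number of phases is $\lceil\log_{3/2}(4mn^2/\epsilon)\rceil=O(\log(m/\epsilon))$, which gives the time bound.

Finally, consider the lengths of the numbers. Each entry computed by $\Phi$ comes from one walk of at most $n$ edges, so $\tau$ has polynomial length, and so does every $\delta$. Each delivery to $v$ equals $j\delta b_v/m$ for an integer $1\le j\le m$. A lasso flow is determined by the amount delivered and at most $n$ multipliers, so its length is bounded independently of the current flow. The current flow is a sum of polynomially many such terms. Each label in Algorithm 2.2 comes from one price and at most $n$ residual edges. All these lengths are polynomial. ∎

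The bounds of [4] for exact solutions follow by the usual rounding.

**Corollary 3.7** *Let the data be rational and $t^*<\infty$. Given $L\ge1$ such that the numerator and denominator of $t^*$ are below $2^L$, one can find $t^*$ in $O(m^2n\log n\,(L+\log m))$ time. If the same bound holds for the value of every vertex of the feasible polyhedron, an optimal flow can be found in $O(mn^3)$ further time.*

*Proof:* Take $\epsilon=2^{-3L-1}$. The resulting value $t$ satisfies $0\le t^*-t<2^{-2L-1}$. Distinct fractions with denominators below $2^L$ differ by more than $2^{-2L}$. Hence $t^*$ is the only such fraction this close to $t$, and $O(L)$ steps of the continued fraction expansion of $t$ find it [15, Chapter 6].

Call $e$ *free* if $0<x_e<c_e$. While $b$ and the columns of $A$ belonging to free edges are linearly dependent, find a dependence among at most $n+1$ of them in $O(n^3)$ time. It gives a direction that preserves $Ax=tb$. Orient it so that $t$ increases or, if $t$ is constant along it, so that some $x_e$ decreases. Move until an edge ceases to be free, which must happen because $t^*<\infty$. After at most $m$ moves we reach a vertex of value greater than $t^*-2^{-2L}$, and this value must be $t^*$. ∎

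By Cramer's rule one may always take $L=O(m\log(n\gamma))$, where $\gamma$ bounds the numerators and denominators of the data. The total time is within both exact bounds of [4], namely $\tilde O(L(mn^3+m^2n))$ and $\tilde O(Lm^2n^2)$, where $\tilde O$ hides polylogarithmic factors.

## 4. Concluding remarks

The proof never computes the least cost of supplying a node, which is the task for which [4] needs a TVPI solver. Once Algorithm 3.5 has fixed the scale, it is enough to compare such costs with prices chosen in advance.

The parallel bounds of [4] for generalized circulation follow as well. A round of either recurrence takes $O(\log m)$ time on $O(m)$ processors. The whole algorithm therefore runs deterministically in $\tilde O(mn\log\epsilon^{-1})$ parallel time on $O(m)$ processors.

We have not treated the auxiliary results of [4] on exact uncapacitated transshipment and the one-step approximation derived from it, nor the extension to bidirected networks. It would be interesting to know whether the factor $\log n$ in Proposition 3.4, which arises only when there are many demand nodes, can be removed.
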